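# Exact Minimax Wavelet Estimation from Sampled Data with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Johnstone (1999) proved that thresholds chosen by unbiased risk estimation attain the minimax *threshold* risk over Besov bodies, in a fractional Brownian sequence model with known parameters. We work with the sampled regression data and construct one estimator that attains the minimax risk among *all* estimators, constant included, knowing neither the Besov body nor the noise spectrum. The same upper bound holds for non-Gaussian linear processes. Under long range dependence it is smaller, by a constant factor, than the minimax risk of thresholding or of any other coordinatewise rule. The spectrum is assumed regularly varying at zero with a prescribed, arbitrarily slow, remainder. We show that regular variation alone does not suffice.

*Key words and phrases:* Adaptation, Besov body, exact constant, linear process, long range dependence, oracle inequality, regular variation, unbiased risk estimate.

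## 1. Introduction

Consider the regression model
$$Y_i=f(t_i)+e_i,\qquad t_i=i/n,\quad 0\le i<n=2^J, \tag{1}$$
with stationary errors. Following Johnstone and Silverman (1997), Johnstone (1999) (J below) replaces (1) by a sequence model driven by fractional Brownian motion, with known scale and known memory parameter $\alpha\in(0,1]$. Put $\Delta=(1/p-1/2)_+$. Theorem 1 of J shows that the hybrid SURE estimator of Donoho and Johnstone (1995) does asymptotically as well over the Besov body $b^\sigma_{p,q}(C)$ as the best level-dependent thresholds, provided that
$$p,q\ge1,\qquad \sigma>\max(\alpha\Delta,\ \Delta-\alpha/2,\ 2\alpha\Delta-\alpha/2).$$
J conjectures a version for sampled data, and leaves open unknown noise parameters and non-Gaussian errors.

We obtain a stronger bound in all three situations at once. The benchmark is the best estimator of any form that knows both the Besov body and the covariance of the Gaussian noise. The range becomes $p,q>0$, $0<\alpha<2$ and $\sigma>\alpha\Delta$.

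For white noise, Donoho and Johnstone (1998, 1999) studied the exact minimax risk, and Zhang (2005) attained it adaptively by imitating the best coordinatewise rule. Under dependence, Wang (1996), Kulik and Raimondo (2009) and Johnstone and Paul (2014) give rates of convergence. Cavalier (2004) treats ellipsoids under fractional noise of known index, and Beran and Shumeyko (2012) give constants for thresholding of piecewise smooth functions. Han and Zhang (2026) attain the coordinatewise Bayes risk under general Gaussian correlation, and show by example that it can exceed the full Bayes risk. Theorem 2 below shows that such a gap occurs in the minimax problem for every body under consideration when $\alpha\ne1$. An exactly minimax estimator must therefore use the correlations, although they are unknown.

### 1.1. Basic definitions and notation

Fix a *modulus*, that is, a positive nondecreasing function $\eta$ with $\eta(0+)=0$. We make two assumptions.

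**(E1)** $e_i=\sum_{l\in\mathbb Z}\beta_l\xi_{i-l}$, where $\sum\beta_l^2<\infty$ and the $\xi_i$ are i.i.d. with mean 0 and variance 1. The spectral density $g$ is normalized by $Ee_0e_k=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm ik\omega}g(\omega)d\omega$. For some $\gamma>0$, both $E\exp|\xi_0|^\gamma$ and $\int_{-\pi}^{\pi} g^{-\gamma}$ are finite.

**(E2)** For some $\alpha\in(0,2)$, as $\omega\downarrow0$,
$$\sup_{1\le t\le2}\Big|\log\frac{g(t\omega)}{g(\omega)}-(\alpha-1)\log t\Big|=O(\eta(\omega)).$$

The choice $\eta(\omega)=1/\log\log(1/\omega)$ near zero covers fractional Gaussian noise, stationary invertible ARFIMA processes, and spectra equal to $|\omega|^{\alpha-1}\log^a(1/|\omega|)$ near zero.

Let $\psi$ be a Meyer wavelet, with $\hat\psi\in C^\infty$ supported in $2\pi/3\le|u|\le8\pi/3$. Let $\psi^\circ_{jk}$ be the periodization of $\psi_{jk}(t)=2^{j/2}\psi(2^jt-k)$. Let $\mathcal W$ be the orthogonal periodic wavelet transform with Meyer filters. Its rows are a constant vector, the vectors $n^{-1/2}(\psi^\circ_{jk}(t_i))_i$ for $0\le j\le J-2$, $0\le k<2^j$, and at level $J-1$ the even shifts of the periodized high-pass filter. That filter is summable and has frequency support in $|\omega|\ge\pi/3$. Put
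$$y=n^{-1/2}\mathcal WY,\qquad \theta=n^{-1/2}\mathcal W(f(t_i))_i,\qquad w=y-\theta .$$
Thus $\|\hat\theta-\theta\|^2$ is the average squared error at the design points. With the usual change for $q=\infty$, and the mean coefficient unrestricted, set
$$\Theta=b^\sigma_{p,q}(C)=\Big\{\theta:\sum_{0\le j<J}\big(2^{j(\sigma+1/2-1/p)}\|\theta_j\|_p\big)^q\le C^q\Big\}.$$
Let $\mathcal F^\sigma_{p,q}(C)$ be the class of continuous periodic functions whose coefficients in the basis $(\psi^\circ_{jk})$ obey the same constraint, summed over all $j\ge0$.

The noise level at resolution $j$ is defined by
$$\epsilon_j^2=\frac1{2\pi n}\int|\hat\psi(u)|^2g(2^{j-J}u)\,du .$$
We use three benchmarks.

- $R_N$ is the minimax risk over $\Theta$ among all estimators in model (1), when the errors are Gaussian and $g$ is known.
- $R_S=\inf_{(f_j)}\sup_\Theta\sum_{j,k}E\{f_j(\theta_{jk}+\epsilon_jZ)-\theta_{jk}\}^2$, with $Z\sim N(0,1)$, is the minimax risk of level-dependent coordinatewise rules.
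- $R_T\ge R_S$ is the same infimum restricted to soft thresholding.

If $g(\omega)\sim c|\omega|^{\alpha-1}$, then $\epsilon_j^2\sim\tau^2n^{-\alpha}2^{-j(1-\alpha)}$ as $J-j\to\infty$. These are the variances in J.

Let $\Sigma^\alpha$ be the correlation matrix, indexed by $\lambda=(j,k)\in\mathbb Z^2$, with entries
$$\Sigma^\alpha_{\lambda\lambda'}=\frac1{2\pi\tau_j\tau_{j'}}\int\hat\psi_\lambda(u)\overline{\hat\psi_{\lambda'}(u)}\,|u|^{\alpha-1}du,\qquad \tau_j\propto2^{j(\alpha-1)/2}.$$
The *window* of radius $\rho$ at $(j,k)$ is
$$N(j,k)=\{(j+l,\lfloor2^lk\rfloor+i):2^{|l|}\le\rho,\ |i|\le\rho\}.$$
When data are read from a window, locations are reduced modulo $2^{j+l}$. For members $\nu,\nu'$ at levels $j+l,j+l'$, put $\Gamma^\alpha_{\nu\nu'}=2^{(l+l')(\alpha-1)/2}\Sigma^\alpha_{\nu\nu'}$.

A *local rule* $h=(h_k)$ is a periodic sequence of bounded continuous functions of the entries of a window. We write $\operatorname{ave}$ for $2^{-j}\sum_{0\le k<2^j}$.

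### 1.2. The estimator

For large $n$, set
$$m=\big\lfloor\log\min\{J,\,1/\eta(2^{5-\sqrt J})\}\big\rfloor,\qquad j_1=J-\lceil2\sqrt J\rceil,\qquad b_0=\lceil\sqrt{\log_2m}\rceil .$$
Fix a smooth compactly supported $\varphi$ with $\varphi(x)=x$ on $[-1,1]$. The function $T_t(x)=x-t\varphi(x/t)$ is a smooth threshold.

Enumerate the local rules whose components are trigonometric polynomials with rational frequencies and coefficients. The dictionary $\mathcal H_m$ consists of:

- those among the first $m$ rules whose radius, and whose partial derivatives of orders 0 to 4, are bounded by $m$;
- the zero rule;
- the rules $-t\varphi(x/t)$, applied to the central entry, for $t=2^b\le m$, $b=0,1,\dots$.

**Noise estimation.** Let $\mathcal G=\{n^{-2},2n^{-2},\dots,1\}$. Let $s_j$ be the least $s\in\mathcal G$ with $\operatorname{ave}\exp(-y_{jk}^2/2s^2)\ge2^{-1/2}$, or 1 if there is none. Define
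$$\hat\alpha=1+2\log_2\frac{s_{j_1}}{s_{j_1-1}},\qquad \hat\epsilon_j=\min_{j\le i\le j_1}s_i\,2^{(i-j)\{(1-\hat\alpha)/2+e^{-m/2}\}}, \tag{2}$$
with $\hat\alpha$ truncated to $[0,2]$ and $\hat\epsilon_j$ rounded up to $\mathcal G$. The minimum is taken because signal inflates $s_i$. A level $\sqrt J\le j\le j_1$ is *active* if $s_j>(1+1/m)\hat\epsilon_j$, and *inactive* otherwise.

**Active levels.** Put $\hat\theta_{jk}=y_{jk}+\hat\epsilon_jh_k(y_{N(j,k)}/\hat\epsilon_j)$, where $h\in\mathcal H_m$ minimizes the Stein criterion
$$U_j(h)=\operatorname{ave}\Big\{h_k^2+2\sum_{\nu\in N(j,k)}\Gamma^{\hat\alpha}_{(j,k),\nu}\,\partial_\nu h_k\Big\}(y_{N(j,k)}/\hat\epsilon_j).$$

**Inactive levels.** Let $\hat b$ be the least integer $b\ge b_0$ for which $\operatorname{ave}I\{|y_{jk}|>2^b\hat\epsilon_j\}\ge2^{-b^2}$ or $b^2\ge J$. Apply $T_t$ with $t=2^{\hat b}\hat\epsilon_j$.

**Remaining levels.** Leave the mean and the levels $j<\sqrt J$ unchanged. For $j>j_1$, apply $T_t$ with $t=n^{-1/2}2^{J^{2/3}}$.

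The estimator depends only on $Y$ and $\eta$. Its slowly growing tuning sequences are meant for asymptotic theory, and no finite sample claim is made.

Several ingredients are borrowed. The pretest follows Donoho and Johnstone (1995), and the Gaussian kernel statistic is from Zhang (2005). Reading $\alpha$ from wavelet variances is standard (Abry and Veitch (1998)). The choice of $\hat b$ is a conservative form of false discovery rate thresholding (Abramovich et al. (2006)). Window rules fitted to noisy data appear in Weissman et al. (2005) and, with Stein's criterion, in Luisier, Blu and Unser (2007).

### 1.3. Results

**Theorem 1.** *Assume (E1) and (E2). Let $0<p,q\le\infty$, $0<C<\infty$ and $\sigma>\alpha\Delta$. Then, as $n\to\infty$,*
$$\sup_{\theta\in b^\sigma_{p,q}(C)}E\|\hat\theta-\theta\|^2\le R_N\,(1+o(1)),\qquad R_N=n^{-2\sigma\alpha/(2\sigma+\alpha)+o(1)} .$$
*Suppose also that $\sigma>1/p$, and let $\hat f$ be the wavelet series with coefficients $\hat\theta$, stopped at level $J-2$. Then the same bound holds for $\hat f$ over $\mathcal F^\sigma_{p,q}(C)$, for both integrated and average squared error. For Gaussian errors, the minimax risk over $\mathcal F^\sigma_{p,q}(C)$ is $R_N(1+o(1))$ under either loss.*

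For Gaussian errors the estimator is thus exactly asymptotically minimax. For a given non-Gaussian law we claim only the upper bound.

**Theorem 2.** *Under the conditions of the first part of Theorem 1, $\liminf R_S/R_N\ge1$. If $\alpha\ne1$, then*
$$\liminf R_T/R_N\ge\liminf R_S/R_N>1 .$$

**Theorem 3.** *Fix $\alpha\in(0,2)$. No sequence of estimators has maximum risk at most $R_T(1+o(1))$ over $b^\sigma_{2,2}(1)$ for every $\sigma>0$ and every Gaussian noise satisfying (E1), and (E2) with $o(1)$ in place of $O(\eta(\omega))$.*

So every modulus permits exact adaptation, while without one even the threshold benchmark is out of reach. J's conjecture is stated for the hybrid SURE estimator under a condition on covariances. We surpass its bound with a different estimator under a spectral condition. Remark 8 gives the improvement within J's own sequence model.

**Outline of paper.** Section 2 describes the wavelet coefficients of the noise. Section 3 shows that $\hat\theta$ does as well as any local rule at the levels that carry the risk. Section 4 shows that local rules attain $R_N$, which proves Theorem 1. Section 5 proves Theorems 2 and 3. Two technical proofs are in the Appendix.

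## 2. Properties of the Noise in the Wavelet Domain

Below, $A$ and $c$ are positive constants that may change from line to line. They may depend on the noise law and on $(\sigma,p,q,C)$, but not on $n$, $j$ or $\theta$. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$, with the same uniformity.

**1°. The limiting correlation.** By scaling, $\Sigma^\alpha_{(j,k),(j+l,2^lk+i)}=\rho_l(i)$ for $l\ge0$. The support and smoothness of $\hat\psi$ show that $\rho_l=0$ for $l\ge2$ and that $\rho_0,\rho_1$ are summable. The entries are uniformly Lipschitz in $\alpha\in[0,2]$. By Schur's test, $\Sigma^\alpha$ is bounded on $\ell_2(\mathbb Z^2)$. So is the matrix
$$\Omega_{\lambda\lambda'}=\frac{\tau_j\tau_{j'}}{2\pi}\int\hat\psi_\lambda\overline{\hat\psi_{\lambda'}}\,|u|^{1-\alpha}du .$$
Parseval's identity gives $\Omega=(\Sigma^\alpha)^{-1}$.

**2°. Coefficients on the line.** For $j\le J-\sqrt J$, let $w^0_{jk}=n^{-1}\sum_{i\in\mathbb Z}\psi_{jk}(i/n)e_i$. Since $\psi$ is band-limited,
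$$Ew^0_\lambda w^0_{\lambda'}=\frac1{2\pi n}\int\hat\psi_\lambda\overline{\hat\psi_{\lambda'}}\,g(u/n)\,du .$$
Hence $\operatorname{Var}w^0_{jk}=\epsilon_j^2\asymp g(2^{j-J})/n$, and the covariance matrix of $w_j^0$ has norm at most $A\epsilon_j^2$. By (E2) and the definition of $m$,
$$\frac{\epsilon_{j+1}}{\epsilon_j}=2^{(\alpha-1)/2+O(e^{-m})},\qquad \operatorname{Corr}(w^0_\lambda,w^0_{\lambda'})=\Sigma^\alpha_{\lambda\lambda'}+O(e^{-m}). \tag{3}$$
Also $\epsilon_j^2=n^{-\alpha+o(1)}2^{j(\alpha-1)}$ uniformly in $j$.

**3°. Boundary effects.** For the same levels,
$$\sum_{0\le k<2^j}E(w_{jk}-w^0_{jk})^2\le A\epsilon_j^2 . \tag{4}$$
To see this, let $N=2^{J-j}$. A sum of at most $N$ consecutive errors has variance at most
$$A\int_{-\pi}^{\pi}\min(N^2,\omega^{-2})g(\omega)d\omega\le ANg(1/N).$$
The last step follows by summing (E2) over dyadic intervals and using $0<\alpha<2$.

Now $w_{jk}-w^0_{jk}=n^{-1}\sum_iu(i/n)e_i$, with $u=\psi^\circ_{jk}I_{[0,1)}-\psi_{jk}$. Add the supremum of $|u|$ and the variation of $u$ over each dyadic interval of length $2^{-j}$. By the rapid decay of $\psi$, the total is at most $A2^{j/2}\{1+\min(k,2^j-k)\}^{-1}$. Summation by parts on each interval gives (4).

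**4°. Tails.** If $X$ is a linear combination of the $\xi_i$ with variance 1, the Marcinkiewicz–Zygmund inequality gives $\|X\|_\ell\le A\sqrt\ell\,\|\xi_0\|_\ell\le A\ell^{1/2+1/\gamma}$. Therefore
$$P(|X|>t)\le A\exp(-t^c). \tag{5}$$

**5°. Averages over a level.** For windows of radius $m$, let $Z_k=w_{N(j,k)}/\epsilon_j$. Let $Z_k^\alpha$ be a centered Gaussian vector indexed by $N(j,k)$ with covariance $\Gamma^\alpha$. The next lemma is proved in the Appendix.

**Lemma 4.** *Fix $\delta,D>0$ and let $\delta J\le j\le j_1$. Let $F_k$ be deterministic functions whose partial derivatives of orders 0 to 3 are bounded by $m^D(1+|x|^2)$. Then, uniformly,*

(a) *$|\operatorname{ave}\{F_k(Z_k)-EF_k(Z_k)\}|\le2^{-j/4}$ on an overwhelming event;*

(b) *$\operatorname{ave}\{EF_k(Z_k)-EF_k(Z_k^\alpha)\}=o(e^{-m/2})$.*

Since $e^m\le J$, the error in (a) is also $o(e^{-m/2})$.

## 3. An Asymptotic Oracle Inequality

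Let $r_j=2^j\epsilon_j^2$. Let $j_*$ be the largest $j\le j_1$ with $r_j\le C^22^{-2\sigma j}$, and put $r=r_{j_*}$. By 2°,
$$\frac{r_{j+1}}{r_j}=2^{\alpha+O(e^{-m})},\qquad j_*\sim\frac{\alpha J}{2\sigma+\alpha},\qquad r\asymp2^{-2\sigma j_*}=n^{-2\sigma\alpha/(2\sigma+\alpha)+o(1)} .$$
Write $Z^\alpha_{k,0}$ for the central entry of $Z_k^\alpha$. The ideal Gaussian risk of a local rule is
$$\mathcal R_j(h,\theta)=\operatorname{ave}E\big\{Z^\alpha_{k,0}+h_k(\theta_{N(j,k)}/\epsilon_j+Z^\alpha_k)\big\}^2 .$$
To allow for sampling error, fix $c_0>0$. Let $\Theta^+$ be the set of sums $\theta=\theta^0+\theta^1$ with $\theta^0\in\Theta$ and $\|\theta^1\|^2\le n^{-c_0}r$.

**Theorem 5.** *Assume (E1), (E2) and $\sigma>\alpha\Delta$. There are numbers $\delta_M\to0$ such that, for each fixed $M$ and any fixed local rules $h^{(l)}$, $|l|\le M$, uniformly over $\Theta^+$,*
$$E\|\hat\theta-\theta\|^2\le\sum_{|l|\le M}r_{j_*+l}\,\mathcal R_{j_*+l}(h^{(l)},\theta^0)+(\delta_M+o(1))\,r .$$

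*Proof.* We apply Lemma 4 at levels $j_*/2\le j\le j_1$, to polynomially many families $(F_k)$, which are indexed in part by $s\in\mathcal G$ and $h\in\mathcal H_m$. We work on the intersection of the resulting events, and of those obtained from (5). This intersection is overwhelming. Its complement contributes $o(r)$ to the risk, because $\|\hat\theta-y\|^2\le n^2$ and $E\|w\|^4=O(1)$.

**Size of the signal.** Put $\mu_{jk}=\theta_{jk}/\epsilon_j$, $a_j=\operatorname{ave}(\mu_{jk}^2\wedge1)$ and $p'=p\wedge2$. For $\theta\in\Theta$,
$$\operatorname{ave}|\mu_{jk}|^{p'}\le(C2^{-\sigma j}r_j^{-1/2})^{p'}. \tag{6}$$
Since $p'(\sigma+\alpha/2)-\alpha=p'(\sigma-\alpha\Delta)>0$, this gives
$$r_ja_j\le Ar\,2^{-c(j-j_*)}\quad(j_*\le j\le j_1),\qquad \sum_{j>j_1}\sum_k\theta_{jk}^2\wedge n^{-1}\le n^{-c}r . \tag{7}$$
Indeed, the last sum is at most $n^{-\sigma p'+o(1)}$. After reducing $c$, both bounds hold on $\Theta^+$.

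**The noise estimates.** For $1/2\le v\le2$,
$$E\exp\{-(\mu+Z)^2/2v^2\}=\frac v{\sqrt{1+v^2}}\exp\Big\{-\frac{\mu^2}{2(1+v^2)}\Big\}.$$
One minus the last exponential is of exact order $\mu^2\wedge1$. The statistic defining $s_j$ is monotone in $s$, so Lemma 4 gives
$$1+ca_j-o(e^{-m/2})\le s_j/\epsilon_j\le1+Aa_j+o(e^{-m/2}). \tag{8}$$
The lower bound holds always, and the upper bound holds when $a_j$ is below a small constant.

By (7), $a_{j_1}$ and $a_{j_1-1}$ are at most $n^{-c}$. So (3) and (8) give $\hat\alpha-\alpha=o(e^{-m/2})$. The margin $e^{-m/2}$ in (2) dominates both this error and the one in (3). Hence
$$\hat\epsilon_j\ge(1-e^{-m/2})\epsilon_j\qquad(j_*/2\le j\le j_1).$$
Taking $i=\max(j,j_*+m)$ in (2) bounds $\hat\epsilon_j$ from above, and we obtain
$$\hat\epsilon_j=(1+O(e^{-cm}))\epsilon_j\quad(j\ge j_*-m),\qquad 2^j\hat\epsilon_j^2\le Ar\,2^{-\alpha(j_*-j)/2}\quad(j\le j_*). \tag{9}$$
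For $j\ge j_*-m$, (7)–(9) now show that
$$\text{inactive}\ \Rightarrow\ a_j\le A/m,\qquad\quad \text{active}\ \Rightarrow\ a_j\ge c/m\ \Rightarrow\ r_j\le Amr. \tag{10}$$

**Thresholding.** For all $\mu,z$ and $t>0$,
$$\{T_t(\mu+z)-\mu\}^2\le A\big(\mu^2\wedge t^2+z^2I\{|z|>t/2\}\big). \tag{11}$$
Indeed, the left side is $\mu^2$ if $|\mu|,|z|\le t/2$, and it never exceeds $A(t^2+z^2)$.

For $j_*/2\le j\le j_1$, put $\mu'_k=\theta_{jk}/\hat\epsilon_j$ and $z'_k=w_{jk}/\hat\epsilon_j$. Since $\hat\epsilon_j\ge\epsilon_j/2$,
$$\operatorname{ave}z_k'^2I\{|z'_k|>2^{b-1}\}\le A2^{-2b^2},\qquad b=0,1,\dots. \tag{12}$$
If $2^b$ exceeds a large power of $J$, the left side vanishes by (5). For the other $b$, apply Lemma 4(a) to a smooth majorant of $x^2I\{|x|>2^{b-2}\}$ that vanishes for $|x|\le2^{b-3}$. With (5), this bounds the left side by $A\{\exp(-2^{cb})+2^{-j/4}\}$, which proves (12).

We claim that at an inactive level, for every $b\ge b_0$,
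$$\|\hat\theta_j-\theta_j\|^2\le A\,2^j\hat\epsilon_j^2\,4^b(a_j+2^{-b^2}). \tag{13}$$
Use (11) with $t=2^{\hat b}$, and note that the bound in (12) is at most $2^{-b^2-1}$ for $b\ge b_0$.

Consider first the noise term. If $\hat b^2\ge J$, it is less than $2^{-j}$ and so is zero. Otherwise, a fraction at least $2^{-\hat b^2-1}$ of the $|\mu'_k|$ exceed $2^{\hat b-1}\ge1$, so the noise term is at most $4a_j$.

For the signal term, if $b_0\le i<\hat b$, a fraction at most $2^{1-i^2}$ of the $|\mu_k'|$ exceed $2^{i+1}$. Therefore
$$\operatorname{ave}(\mu_k'^2\wedge4^{\hat b})\le4^{b+2}a_j+\sum_{i\ge b}4^{i+2}2^{1-i^2},$$
and (13) follows.

**Coarse and fine levels.** By 3°, $E\|w_j\|^2\le Ar_j$, and the mean coefficient has variance at most $n^{-\alpha+o(1)}$. For $j<j_*/2$, we have $|\hat\theta_{jk}-y_{jk}|\le n^{o(1)}\hat\epsilon_j$. For $j_*/2\le j<j_*-m$, the loss is at most $2\|w_j\|^2+Am^22^j\hat\epsilon_j^2$, by the bound on $\mathcal H_m$ or by (13) with $b=b_0$. By (9), all these levels together contribute $o(r)$.

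For $j>j_1$, the rows of $\mathcal W$ have $\ell_1$ norm at most $A2^{\sqrt J}$, so $w_{jk}$ has standard deviation at most $An^{-1/2}2^{\sqrt J}$. By (5), (7) and (11), these levels also contribute $o(r)$.

**Inactive levels with $j\ge j_*-m$.** If $a_j=0$, the loss is zero by (13). Otherwise take $b=\max(b_0,\lceil\sqrt{\log_2(1/a_j)}\rceil)$. By (10), for each $\delta>0$ the loss is at most
$$A_\delta r_ja_j^{1-\delta}\le A_\delta m^{-\delta}\,r_j^{2\delta}(r_ja_j)^{1-2\delta}.$$
For small $\delta$ these bounds sum to $o(r)$. Use (7) when $j\ge j_*$, and $a_j\le1$ when $j<j_*$.

**Active levels with $j\ge j_*-m$.** Let $L_j(h)$ be the loss at level $j$ when $h$ is used. For $s\in\mathcal G$ with $v=\epsilon_j/s\in[1/2,2]$, apply Lemma 4 to
$$F_k(x)=x_0\,h_k\big(\theta_{N(j,k)}/s+vx\big)-v\sum_\nu\Gamma^\alpha_{(j,k),\nu}\,\partial_\nu h_k\big(\theta_{N(j,k)}/s+vx\big).$$
Stein's identity gives $EF_k(Z_k^\alpha)=0$. Take $s=\hat\epsilon_j$, and use (9) and the bound on $\hat\alpha-\alpha$. Uniformly in $h\in\mathcal H_m$,
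$$L_j(h)=\|w_j\|^2+2^j\hat\epsilon_j^2\,U_j(h)+O(e^{-cm}r_j).$$
By (10), the chosen rules therefore lose only $o(r)$ in total against any competitors from $\mathcal H_m$. We choose these according to $l=j-j_*$.

For $l<-M$, use the zero rule. The total risk is at most $A2^{-\alpha M/2}r$.

For $l>M$, use the threshold $2^b$ with $b=\lceil2\sqrt l\rceil$. It lies in $\mathcal H_m$, since (10) forces $l\le A\log m$. By (7), (11) and (12), the total loss is at most
$$Ar\sum_{l>M}\big(4^{2\sqrt l}2^{-cl}+2^{-6l}\big).$$
These two bounds define $\delta_M$.

For $|l|\le M$, first let $h^{(l)}$ be a fixed trigonometric rule from the enumeration. It eventually lies in $\mathcal H_m$. By Lemma 4, with $v=\epsilon_j/\hat\epsilon_j$ held fixed in the expectation,
$$L_j(h^{(l)})/r_j=\operatorname{ave}E\big\{Z^\alpha_{k,0}+v^{-1}h_k^{(l)}\big(v(\theta_{N(j,k)}/\epsilon_j+Z_k^\alpha)\big)\big\}^2+o(1).$$
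By (6), the empirical laws of $\theta^0_{N(j,k)}/\epsilon_j$ are uniformly tight. Also $v\to1$ and $\|\theta^1\|^2=o(r)$. So the right side is $\mathcal R_j(h^{(l)},\theta^0)+o(1)$.

Finally, a bounded continuous function is a bounded, locally uniform limit of trigonometric polynomials with rational frequencies and coefficients. Tightness thus extends the conclusion to all local rules. ∎

## 4. Proof of Minimaxity

Let $R^\circ\le R_N$ be the Gaussian minimax risk when $\theta\in\Theta$ vanishes at level $J-1$ and loss is counted only at the other levels. Theorem 5 with zero rules gives $R_N\le Ar$.

We compare both $R^\circ$ and $\hat\theta$ with an experiment made of independent blocks. The comparison uses the minimax Bayes method of Donoho and Johnstone (1998), averaging over shifts as in Coifman and Donoho (1995), and a discrete form of the IMS localization formula (Cycon et al. (1987)).

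**Tilings.** Fix a large integer $d$ and offsets $u=(u_1,u_2)\in\{0,\dots,d-1\}^2$. Cut the levels into bands $\{i,\dots,i+d-1\}$ with $i\equiv j_*+u_1\pmod d$. In such a band, the *ancestor* of $(j,k)$ is $\bar k=\lfloor2^{i-j}k\rfloor$. A *block* consists of the indices in one band with a common value of $\lfloor(\bar k-u_2)/d\rfloor$.

The blocks tile $\mathbb Z^2$. By 1°, the restriction of $\Sigma^\alpha$ to each block is the same matrix $V$. Let $\mathbf V$ be the corresponding block diagonal operator. Put
$$\phi(x)=\min\{1,\operatorname{dist}(x,d\mathbb Z)/\sqrt d\},\qquad \chi_{jk}=\phi(j-i)\,\phi(\bar k-u_2),$$
and regard $\chi$ as a diagonal operator. The *core* of a block is the set where $\chi=1$. Each index lies in a core for the same number $n_d$ of the $d^2$ tilings, and $n_d/d^2\to1$.

**Lemma 6.** *There are $\zeta_d\to0$ such that $\chi\Omega\chi\preceq(1+\zeta_d)\mathbf V^{-1}$.*

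*Proof.* Let $\bar\chi=(1-\chi^2)^{1/2}$. The operator $\Sigma^\alpha-\bar\chi\Sigma^\alpha\bar\chi-\chi\mathbf V\chi$ has entries
$$\Sigma^\alpha_{\lambda\lambda'}\big(1-\bar\chi_\lambda\bar\chi_{\lambda'}-\chi_\lambda\chi_{\lambda'}I\{\lambda,\lambda'\text{ in the same block}\}\big).$$
Take $\lambda=(j,k)$ and $\lambda'=(j+l,2^lk+x)$ with $l\in\{0,1\}$. If they share a block, then $|\chi_\lambda-\chi_{\lambda'}|\le(1+|x|)/\sqrt d$. If not, both $\chi_\lambda$ and $\chi_{\lambda'}$ obey this bound.

So the bracket lies in $[0,1]$ and, for each $x$, tends to zero uniformly as $d\to\infty$. By 1° and Schur's test, the operator tends to zero in norm. Since $\bar\chi\Sigma^\alpha\bar\chi\succeq0$ and $\Sigma^\alpha$ has a bounded inverse, $\chi\mathbf V\chi\preceq(1+\zeta_d)\Sigma^\alpha$. This says that $\|\mathbf V^{1/2}\chi\Omega^{1/2}\|^2\le1+\zeta_d$. Taking adjoints gives the lemma. ∎

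**The block experiment.** For a vector $v$ indexed by a block, let $Q(v)=\sum_{\rm core}2^{(j-i)(\alpha-1)}v_{jk}^2$. Let $\mathcal B(G)$ be the Bayes risk under loss $Q$ for estimating $v\sim G$ from $X=v+Z$, $Z\sim N(0,V)$. If $p_G$ is the density of $X$, the Bayes rule is $x+V\nabla\log p_G(x)$, and
$$\mathcal B(G)=EQ(Z)-\int Q(V\nabla p_G)/p_G .$$

The functional $\mathcal B$ is weakly continuous. Under weak convergence of $G$, the integrand converges pointwise. By Jensen's inequality it is dominated by $\int Q(x-v)\varphi_V(x-v)G(dv)$, where $\varphi_V$ is the density of $Z$. This majorant converges pointwise and has constant integral, so generalized dominated convergence applies.

Take any sequence $\theta^0=\theta^0(n)\in\Theta$ and a tiling $u$. Let $i=i(u)$ be the first level of the band containing $j_*$. This band has $2^i/d+O(1)$ blocks within the observed locations. By (6), the empirical laws of $(\theta^0_{jk}/\epsilon_j)_{(j,k)\in B}$ over these blocks $B$ are tight.

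**Lemma 7.** *If these laws converge to $G$ along a subsequence, then along it*
$$(r_i/d)\,\mathcal B(G)\le(1+\zeta_d)R^\circ+o(r).$$

*Proof.* Fix $\delta>0$, and let $G_\delta$ be the image of $G$ under $v\mapsto(1-\delta)vI\{|v|\le1/\delta\}$. Draw independent $v_B\sim G_\delta$ for those blocks of the band whose locations $2^{-j}k$ lie in $[\delta,1-\delta]$. On these blocks put
$$\theta'_{jk}=\kappa\,\epsilon_j\chi_{jk}v_{jk},\qquad \kappa^{-2}=(1+\delta)(1+\zeta_d),$$
and put $\theta'=0$ elsewhere.

Moments are lower semicontinuous under weak convergence. So the law of large numbers gives $\|\theta'_j\|_p\le\|\theta^0_j\|_p$ for all $j$, with probability tending to one. If the limiting moment at a level is zero, then $\theta'_j=0$ there. For $p=\infty$, use supports in place of moments.

Thus $P(\theta'\in\Theta)\to1$. Estimators may be truncated to the range of the prior, which makes the loss $O(r)$. Hence $R^\circ$ is at least the Bayes risk of this prior, minus $o(r)$.

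Let $F=\sum\theta'_\lambda\psi_\lambda$. The regression function is the periodization of $F$. On $[0,1]$ it differs from $F$ by $O(n^{-D})$ for every $D$.

The covariance matrix of $(e_0,\dots,e_{n-1})$ has least eigenvalue at least $n^{-A}$. Indeed, the Fourier transform of a unit vector has squared modulus at most $n$, while (E1) shows that $\{g\le2n^{-A}\}$ has measure at most $\pi/n$ for suitable $A$. So replacing the regression function by $F$ changes the law of the data by $o(1)$ in total variation, and the Bayes risk by $o(r)$.

Now reveal $F(l/n)+e_l$ for all $l\in\mathbb Z$, which can only lower the Bayes risk. The result is a Gaussian shift experiment. By (E2) and Lemma 6, its information form satisfies, for large $n$,
$$\frac n{2\pi}\int\frac{|\hat F(x)|^2}{g(x/n)}dx=(1+o(1))\,\kappa^2v^T\chi\Omega\chi v\le\sum_Bv_B^TV^{-1}v_B .$$
It is therefore a randomization of independent observations $N(v_B,V)$. Counting loss on cores only, the Bayes risk is at least
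$$\kappa^2(1-2\delta)(r_i/d)\,\mathcal B(G_\delta)-o(r).$$
Let $\delta\to0$ and use the continuity of $\mathcal B$. ∎

As a first application, let $\theta^0_{j_*k}=\epsilon_{j_*}$ for $k<2^{j_*-1}$, with all other coefficients zero. Choose a tiling whose cores meet level $j_*$. Then $\mathcal B(G)>0$, so
$$cr\le R^\circ\le R_N\le Ar. \tag{14}$$

**The upper bound.** Take any sequence $\theta=\theta^0+\theta^1\in\Theta^+$ and fix $M<\sqrt d$. Pass to a subsequence along which the block laws of $\theta^0$ converge, to $G_u$ say, for every tiling $u$.

The Bayes correction $-E(Z\mid X)$ is square integrable. So, given $\delta>0$, there is a bounded continuous vector function $H^u$ with
$$\int EQ\{Z+H^u(v+Z)\}\,G_u(dv)\le\mathcal B(G_u)+\delta .$$
The integrand is bounded and continuous in $v$.

Let $|j-j_*|\le M$. If $(j,k)$ lies in a core, then its band contains $j_*$. Define $h_k^{(j-j_*)}$ as the average, over the $n_d$ tilings that place $(j,k)$ in a core, of the $(j,k)$ component of $H^u$. Here $H^u$ is applied to the block containing $(j,k)$, with the entries at level $j+l$ first divided by $2^{l(\alpha-1)/2}$.

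This is a fixed local rule, of radius and period $d2^d$. Blocks that cross the boundary contribute $o(r)$. By Jensen's inequality and weak convergence,
$$\sum_{|l|\le M}r_{j_*+l}\mathcal R_{j_*+l}(h^{(l)},\theta^0)\le\frac1{n_d}\sum_u\frac{r_{i(u)}}d\{\mathcal B(G_u)+\delta\}+o(r).$$
Apply Theorem 5 and Lemma 7, and let $\delta\to0$. Since the sequence $\theta$ was arbitrary,
$$\limsup_{n\to\infty}\ r^{-1}\Big\{\sup_{\Theta^+}E\|\hat\theta-\theta\|^2-\frac{d^2}{n_d}(1+\zeta_d)R^\circ\Big\}\le\delta_M .$$
Let $d\to\infty$ and then $M\to\infty$. By (14),
$$\sup_{\Theta^+}E\|\hat\theta-\theta\|^2\le(1+o(1))R^\circ. \tag{15}$$
This proves the first part of Theorem 1. Applied to Gaussian errors, it also shows that $R^\circ\sim R_N$.

**Function classes.** Let $\sigma>1/p$ and $f\in\mathcal F^\sigma_{p,q}(C)$. Write $f=f^0+f^1$, where $f^1$ collects the levels $j\ge J-1$. The discrete coefficients of $f^0$ equal its wavelet coefficients, and so lie in $\Theta$. The Appendix shows that for some $c_0>0$,
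$$\int_0^1(f^1)^2+n^{-1}\sum_if^1(t_i)^2\le n^{-c_0}r. \tag{16}$$
Hence $\theta\in\Theta^+$, and (15) gives the upper bound for both losses. Restricting to $f^1=0$ shows that both Gaussian minimax risks are at least $R^\circ$. Theorem 1 is proved. ∎

## 5. Coordinatewise Rules and the Need for a Modulus

### 5.1. Proof of Theorem 2

We first check that $\rho_1\not\equiv0$ when $\alpha\ne1$. Let $\Psi(u)=\hat\psi(u)\overline{\hat\psi(u/2)}$. Up to a constant, the numbers $\rho_1(i)$ are the Fourier coefficients of the $4\pi$-periodization of $\Psi(u)|u|^{\alpha-1}$.

On $[4\pi/3,8\pi/3]$, orthogonality gives $\Psi(u-4\pi)=-\Psi(u)$. The periodization there is thus $\Psi(u)\{u^{\alpha-1}-(4\pi-u)^{\alpha-1}\}$. It is not identically zero, because on this interval $|\hat\psi(u)|^2=1-|\hat\psi(u/2)|^2$ passes continuously from 1 to 0. Fix $i_0$ with $\rho_1(i_0)\ne0$, or take $i_0=0$ if $\alpha=1$.

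Work with Gaussian errors, along a subsequence on which $R_S/R_N$ tends to its lower limit. Choose $\theta\in\Theta$ at which $\hat\theta$ has risk at least $R_N-o(r)$. Pass to a further subsequence such that, for each $l\in\mathbb Z$ and $j=j_*+l$:

- the empirical law of $\mu_{jk}$ converges to some $F_l$;
- the empirical law of $(\mu_{jk},\mu_{j+1,2k+i_0})$ converges to some $G_l$.

Let $f_l$ and $B_l$ be the Bayes rule and Bayes risk for $F_l$ in unit Gaussian noise. Put $S=\sum_l2^{\alpha l}B_l$. Weak continuity of the Bayes risk gives $\liminf R_S/r\ge S$. If $S=\infty$ we are done by (14), so assume $S<\infty$.

Apply Theorem 5 to bounded continuous $L_2$ approximations of $f_l(x)-x$, and let $M\to\infty$. This gives $\limsup R_N/r\le S$, which proves the first assertion. By (14), $S>0$.

Now let $\alpha\ne1$ and suppose that $\limsup R_N/r=S$. Consider the bivariate problem with prior $G_l$ and noise covariance $V_2$, having unit variances and correlation $\rho_1(i_0)$. Its Bayes rule must be $(f_l(x_1),f_{l+1}(x_2))$. Otherwise one of its components would strictly reduce the limiting risk, either at level $j_*+l$ or on one parity class at level $j_*+l+1$. That component can be approximated by local rules, so Theorem 5 would give $\limsup R_N/r<S$.

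Consequently $V_2^{-1}\big(f_l(x_1)-x_1,\ f_{l+1}(x_2)-x_2\big)^T$ is the gradient of $\log p_{G_l}$. Equality of mixed partial derivatives, with $\rho_1(i_0)\neq0$, forces
$$f_l'(x_1)=f_{l+1}'(x_2)\qquad\text{for all }x_1,x_2 .$$
So all the $f_l'$ equal one constant. Since $f_l'$ is the posterior variance, every $B_l$ equals that constant. This contradicts $0<S<\infty$. ∎

**Remark 8.** The first part of Theorem 1, and Theorem 2, also hold in J's sequence model, where the noise has correlation $\Sigma^\alpha$ and variances $\epsilon_j^2=\tau^2n^{-\alpha}2^{-j(1-\alpha)}$. The estimates of Section 2 hold there with $w=w^0$. In Lemma 7, revealing the whole fractional Brownian path gives the information form $\kappa^2v^T\chi\Omega\chi v$ directly.

At the extra levels $j\ge J$, use soft thresholds $2\sqrt j\,\epsilon_j$, which are available because J takes $\alpha$ and $\tau$ as known. By (6), these levels contribute at most
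$$A\sum_{j\ge J}\big(r_je^{-2j}+jr2^{-c(j-j_*)}\big)=o(r).$$
Thus the bound in Theorem 1 of J is improved by a constant factor for every $\alpha<1$ and every body that it covers.

### 5.2. Proof of Theorem 3

Suppose that $\tilde\theta$ has the stated property. We build a noise that imitates, at a sparse sequence of sample sizes, random signals which $\tilde\theta$ is obliged to retain.

**One step.** Let $g$ be an admissible density that is a multiple of $|\omega|^{\alpha-1}$ near zero, and let $0<\beta\le\alpha/2$. For real $i$ and $\omega_0=2^{i-J}$, put
$$g^*(\omega)=g(\omega)\max(1,\omega_0/|\omega|)^\beta .$$
Let $(f(t_l))_l$ be a segment of an independent stationary Gaussian sequence with density $g^*-g$. With noise density $g$, the data $Y$ then have the law of pure noise with density $g^*$.

For small $\omega_0$, the signal energy $\mathcal E=E\|\theta\|^2$ is a constant times $\omega_0^\alpha$. Given $\sigma>0$, define $i$ by $2^{2\sigma(i+1)}\mathcal E=1$, so that $i\sim\alpha J/(2\sigma+\alpha)$. We claim that for each sufficiently small $\sigma$ and all large $n$,
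$$E\|\tilde\theta\|^2>n^{-3\sigma}. \tag{17}$$

First we show that $\theta\in\Theta=b^\sigma_{2,2}(1)$ with probability tending to one. The autocorrelation of the signal at lag $l$ is a fixed function of $l\omega_0$ that vanishes at infinity, and $n\omega_0\to\infty$. So $\|\theta\|^2/\mathcal E\to1$ in $L_2$. For $2\omega_0\le|\omega|\le\pi$,
$$E\Big|n^{-1}\sum_lf(t_l)e^{-\mathrm il\omega}\Big|^2\le A\mathcal E/(n\omega)^2 .$$
Rows of $\mathcal W$ at levels $j\ge i$ involve only these frequencies, whence $\sum_{j\ge i}E\|\theta_j\|^2\le A\mathcal E2^{-i}$. For small $\sigma$ we have $n^{2\sigma}2^{-i}\to0$. Therefore $\sum_j2^{2\sigma j}\|\theta_j\|^2\le2^{-2\sigma}+o_P(1)$, as required.

Next we bound $R_T$. In unit noise, the risk of soft thresholding at $t$ has derivative $2\mu P(|\mu+Z|\le t)$ in $\mu$. So this risk is at most
$$E(|Z|-t)_+^2+P(|Z|\le t)\,\mu^2 .$$
Use thresholds $t_j\epsilon_j$, where $P(|Z|\le t_j)=\min(1,2^{2\sigma(j-i-2)})$. Then
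$$R_T\le2^{-2\sigma}\mathcal E+A\mathcal E\sum_{j<i+2}2^{\alpha(j-i)}E(|Z|-t_j)_+^2,$$
with $A$ independent of $\sigma$ and $n$.

Here $P(|Z|>t_j)\le2\sigma(i+2-j)$. The ratio $E(|Z|-t)_+^2/P(|Z|>t)$ is bounded and tends to 0 as $t\to\infty$. So the last sum is $o(\sigma)$ as $\sigma\to0$, uniformly in $n$. Since $2\log2>1$, we get $R_T\le(1-\sigma)\mathcal E$ for small $\sigma$.

The triangle inequality, on the event $\theta\in\Theta$, now gives
$$(E\|\tilde\theta\|^2)^{1/2}\ge\{1-\sqrt{1-\sigma}-o(1)\}\,\mathcal E^{1/2}.$$
Since $\mathcal E\ge n^{-2\sigma}$, (17) follows.

**Iteration.** Start from $g_0=|\omega|^{\alpha-1}$ and $\omega_0'=1$. At stage $k$, apply the step to $g_{k-1}$ with $\beta_k=\alpha/(2k)$ and a small $\sigma_k\le1/k$. Take $n_k>n_{k-1}$ so large that (17) holds and the cutoff $\omega_k$ lies below $\omega'_{k-1}$. This produces a density $g_k^*$. For a number $\omega_k'<\omega_k$ to be chosen, put
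$$g_k(\omega)=g_{k-1}(\omega)\max\{1,\ \omega_k/\max(|\omega|,\omega_k')\}^{\beta_k}.$$

The limit $g_\infty$ lies between $g_0$ and $|\omega|^{\alpha/2-1}$ on $|\omega|\le1$. It satisfies (E1), and it satisfies (E2) with remainder $o(1)$ because $\beta_k\to0$.

Whatever the later choices, $g_\infty$ agrees with $g_k^*$ for $|\omega|\ge\omega_k'$, and so $\|g_\infty-g_k^*\|_1\le A(\omega_k')^{\alpha/2}$. At sample size $n_k$, Fatou's lemma shows that $E\|\tilde\theta\|^2$ is lower semicontinuous in the nonsingular covariance matrix of $Y$. Choose $\omega_k'$ so small that (17) persists under $g_\infty$.

With noise density $g_\infty$ and $f=0$, the risk at $n_k$ then exceeds $n_k^{-3/k}$. For this noise and the body $b^1_{2,2}(1)$, however, keeping exactly the levels up to $j_*$ shows that $R_T\le n^{-c}$. This is a contradiction. ∎

## Appendix

**Proof of Lemma 4.** Write $K$ for any factor bounded by a fixed power of $J$.

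(a) By (5), we may multiply each $F_k$ by a smooth cutoff at a radius equal to a large power of $J$. This changes nothing on an overwhelming event, and changes expectations by less than any power of $1/n$.

Let $z$ collect the $w_\nu/\epsilon_j$ at the levels met by the windows. Write $z=\sum_iv_i\xi_i$ and $F=\sum_kF_k(Z_k)=H(z)$. Each coordinate lies in at most $K$ windows. By 2° and (4),
$$|\nabla H|^2\le K2^j,\qquad \|\nabla^2H\|\le K,\qquad \Big\|\sum_iv_iv_i^T\Big\|\le K,\qquad \sum_i|v_i|^2\le K2^j .$$

Let $F^{(i)}$ result from replacing $\xi_i$ by an independent copy $\xi_i'$. Theorem 2 of Boucheron et al. (2005) implies, for any function of independent variables and any $\ell\ge2$, that
$$\|F-EF\|_\ell^2\le A\ell\,\Big\|\sum_i(F-F^{(i)})^2\Big\|_{\ell/2}.$$
We apply it to finite partial sums of the series for $z$, which obey the same bounds, and then pass to the limit.

Put $D_i=\xi_i-\xi_i'$. For any $T>0$, Taylor's formula gives
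$$\begin{aligned}\sum_i(F-F^{(i)})^2&\le2\sum_i\langle\nabla H(z),v_i\rangle^2D_i^2+K\sum_i|v_i|^4D_i^4\\&\le K2^j\Big(T^2+\sum_i|v_i|^2D_i^2I\{|D_i|>T\}\Big)+K\sum_i|v_i|^2D_i^4 .\end{aligned}$$
Take $T$ to be a large power of $J$. By (E1) and Minkowski's inequality, the $L_{\ell/2}$ norm of the right side is at most $A_\ell K2^j$. Thus
$$P(|F-EF|>2^{3j/4-1})\le A_\ell(K2^{-j/4})^\ell .$$
Since $j\ge\delta J$ and $\ell$ is arbitrary, (a) follows.

(b) We make three replacements. First, at most $K$ windows wrap around the boundary. So by (4) and Cauchy–Schwarz, replacing $w$ by $w^0$ changes the averaged expectation by at most $K2^{-j/2}$.

Second, the coefficients of the $\xi_i$ in $w^0_{jk}/\epsilon_j$ have unit $\ell_2$ norm, and their Fourier transform is supported on a set of measure at most $A2^{j-J}$. Each coefficient is therefore at most $A2^{(j-J)/2}$. Lindeberg's replacement of the $\xi_i$ by Gaussian variables then costs at most $K2^{(j-J)/2}\le K2^{-\sqrt J}$.

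Third, by (3), the covariance of the resulting Gaussian window differs entrywise from $\Gamma^\alpha$ by $m^{O(1)}e^{-m}$. Gaussian interpolation bounds the change in expectation by a quantity of the same form.

All three errors are $o(e^{-m/2})$. ∎

**Proof of (16).** Let $f_j=\sum_k\vartheta_{jk}\psi^\circ_{jk}$ be the part of $f$ at a level $j\ge J-1$, and put $\bar p=\max(p,2)$. The points $2^jt_i$ are distinct multiples of $1/2$. So the matrix $(2^{-j/2}\psi^\circ_{jk}(t_i))$ has bounded absolute row and column sums, and
$$\Big(n^{-1}\sum_if_j(t_i)^2\Big)^{1/2}\le An^{-1/\bar p}2^{j/2}\|\vartheta_j\|_{\bar p}\le An^{-1/\bar p}2^{-j(\sigma-1/p)} .$$
Summing over $j\ge J-1$ gives $An^{-(\sigma-\Delta)}$. The $L_2$ norm of $f^1$ obeys the same bound, since $\|\vartheta_j\|_2\le C2^{-j(\sigma-\Delta)}$.

It remains to check that $\sigma-\Delta>\sigma\alpha/(2\sigma+\alpha)$, that is, $2\sigma(\sigma-\Delta)>\alpha\Delta$. This is clear if $\Delta=0$. Otherwise it follows from $\sigma-\Delta>1/2$ and $\sigma>\alpha\Delta$. ∎
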